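# Estimating the error distribution in linear regression with more Gaussian covariates than observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression with $n$ observations, $p\ge n$ standard normal covariates, a coefficient vector in the unit ball, and conditionally sub-Gaussian errors. No sparsity is assumed. We find the minimax rate for the error distribution in Wasserstein distance, for errors independent of the covariates (type I) and for errors that are only conditionally centered (type II). Uniformly consistent estimation is possible exactly when $p=o(n^2)$ in the first case, and exactly when $p=n^{1+o(1)}$ in the second. The second threshold persists for an unknown sub-Gaussian covariate law with well-conditioned second moment matrix. In the type II model with normal covariates, the $k$-th error moment, $k\ge3$, has minimax rate $\min\{1,n^{-1/2}(p/n)^{(k-2)/2}\}$. If $k\ge4$, $p/n\to\infty$ and this rate tends to zero, we also obtain the exact local asymptotic minimax constant at smooth single-index laws, and an estimator that attains it.

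*Key words and Phrases.* Conditional mean model, degenerate U-statistic, efficiency bound, rotation invariance, deconvolution.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with $Y=\vartheta^\top X+\varepsilon$ and $p$-dimensional $X$. Our targets are the distribution $G$ of $\varepsilon$ and its moments $\mu_k=E[\varepsilon^k]$. We use the terminology of Müller, Schick and Wefelmeyer (2004), cited below as MSW. The model is of *type I* if $\varepsilon$ is centered and independent of $X$, and of *type II* if only $E(\varepsilon\mid X)=0$ is known.

MSW ask what independence is worth for estimating $G$. For a smooth nonparametric regression function it is worth nothing to first order, since one estimator is efficient in both models. For a parameter of fixed dimension the efficient estimators differ, but both have rate $n^{-1/2}$. In each case the construction starts from residuals that are close to the errors.

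We ask the same question when no such residuals exist. Let $p\ge n$, let $X$ be standard normal, and assume only $\|\vartheta\|\le1$ and a conditional sub-Gaussian bound on $\varepsilon$. The least squares residuals then vanish, and no estimator of $\vartheta$ is uniformly consistent. We show that $G$ can still be estimated, and that independence now changes the required sample size from almost $p$ to about $p^{1/2}$.

Sections 2 and 3 give lower bounds for type II and type I models. The constructions are arranged by target: Section 4 treats the moments and Section 5 the distribution.

The results are as follows. Let $R^{\rm I}$ and $R^{\rm II}$ be the minimax risks for $G$ under the Wasserstein loss $W(\hat G,G)=\int|\hat G-G|$. Theorems 1, 3 and 6 show that, uniformly in $p\ge n$,

$$R^{\rm II}\asymp\min\Big\{1,\Big(\frac{\log(2p/n)}{\log n}\Big)^{1/2}\Big\},\qquad R^{\rm I}\asymp\min\Big\{1,\frac1{(\log n)^{1/2}}+\frac{p^{1/4}}{n^{1/2}}\Big\}.\tag{1.1}$$

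For $p=n^{1.01}$, say, the error distribution can be estimated uniformly consistently in the type I model and not in the type II model. Mild dependence causes this. In the lower bound, every conditional error density lies between one half and three halves of the standard normal density.

The moments are lost one at a time. Let $R_k^{\rm I}$ and $R_k^{\rm II}$ be the minimax root mean squared errors for $\mu_k$. Theorems 2 and 4 give

$$R_k^{\rm II}\asymp\min\{1,\delta_n\},\qquad \delta_n=n^{-1/2}(p/n)^{(k-2)/2},\qquad k\ge3.\tag{1.2}$$

Thus $\mu_k$ requires $p=o(n^{(k-1)/(k-2)})$. In the type I model every moment can be estimated at the rate $\min\{1,p^{1/2}/n\}$, and this is optimal for even $k$.

We also find the efficiency bound. Let $k\ge4$, $p/n\to\infty$ and $\delta_n\to0$. Consider a smooth law under which $\varepsilon$ depends on $X$ only through $r=\vartheta^\top X$, with $\vartheta\neq0$. Independent errors are a special case. By Theorems 2 and 5, the local asymptotic minimax mean squared error in the type II model is $\sigma_k^2\delta_n^2$, where

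$$\sigma_k^2=\binom k2^2(k-2)!\;v\,\Big(\frac{\tau^4}{\eta}\Big)^{k-2}\tag{1.3}$$

and

$$\tau=\|\vartheta\|,\qquad \eta=E[E(r\mid Y)^2],\qquad v=\operatorname{Var}(Y^2)-\frac{(E[Y^3])^2}{E[Y^2]}.$$

For independent errors, $\eta/\tau^4$ is the Fisher information for location of the response density. Like the estimator of MSW, our efficient estimator has a correction for conditional centering and uses optimal weights. Its leading term, however, is a degenerate U-statistic of order $k-1$.

The exact rates and the constant use the known normal covariate law. Theorem 7 shows that the type II consistency threshold does not. We do not determine constants for type I models, or for bounded $p/n$.

Residuals in increasing dimension, with independent errors and $p=o(n)$, are studied by Bickel and Freedman (1983), Portnoy (1986) and Mammen (1996). El Karoui and Purdom (2018) deconvolve residuals when $p/n$ tends to a limit below one. Chatterjee, Gupta and Lahiri (2015) allow $p>n$ under sparsity. For heteroscedastic errors and $p<n$, Kline, Saggio and Sølvsten (2020) estimate variances by leave-out methods.

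For $p\ge n$ without sparsity, the closest work concerns the error variance. The rate $p^{1/2}/n$ is due to Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018), and our type I results combine their arguments with normal deconvolution, for which see Dedecker and Michel (2013). The two papers of 2018 also show that an unknown covariance matrix raises the sample size needed for the variance to nearly $p$. In (1.1) and (1.2) the covariance is known, and the loss comes from dependence of the errors. Fan, Shen, Wang and Wu (2026) use moments and sublinear sample sizes for a different target, the distribution of i.i.d. regression coefficients.

Our U-statistics are relatives of those of Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024), and of the higher order influence functions of Robins, Li, Tchetgen and van der Vaart (2008). Matching moments along a hidden direction is a device of Diakonikolas, Kane and Stewart (2017). The weights $E(r\mid Y)$ come from inverse regression; see Li (1991) and Mondelli, Thrampoulidis and Venkataramanan (2022). The constant (1.3) is derived by integrating by parts along rotations of the covariate space (Lemma 2).

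## 2. Lower bounds for type II models

Except in Theorem 7, the type II model consists of the laws satisfying the following assumption. The type I model is the subset on which $\varepsilon$ and $X$ are independent.

**Assumption A.** The covariate $X$ is standard normal in $\mathbf R^p$ with $p\ge n$, and

$$\|\vartheta\|\le1,\qquad E(\varepsilon\mid X)=0,\qquad E(\exp(\varepsilon^2/8)\mid X)\le2.$$

Throughout, $n$ exceeds a sufficiently large constant, and $c,C$ are positive constants not depending on $n$ or $p$. In statements about $\mu_k$ they may depend on $k$. We write $\|\cdot\|_s$ for $L_s$-norms and $\varphi$ for the standard normal density.

Let $q$ be the density of a pair $(Z,Y)$ with standard normal $Z$, and let $u$ be a unit vector. Under the *single-index law* $P_{q,u}$, the pair $(u^\top X,Y)$ has density $q$, and the component of $X$ orthogonal to $u$ is standard normal and independent of this pair. If $E(Y\mid Z)=\tau Z$, then $\vartheta=\tau u$, and $G$ does not depend on $u$. Let $\bar P_q$ be the mixture of $P_{q,u}^n$ over uniformly distributed $u$. Set

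$$q_0(z,y)=\varphi(z)\varphi(y-z),\qquad \rho=(1-e^{-16n/p})^{1/2}.$$

**Lemma 1.** *Let $q_1(z,y)=q_0(z,y)+\varphi(z)\Delta(z,y)$ have first marginal $\varphi$ and satisfy $|q_1-q_0|\le q_0/2$. Let $\Delta_j(y)=E[\Delta(Z,y)H_j(Z)]$, where the $H_j$ are the orthonormal Hermite polynomials. Then*

$$\|\bar P_{q_1}-\bar P_{q_0}\|_1\le n\int\Big(\sum_{j\ge0}(\rho^j+e^{-n})\Delta_j(y)^2\Big)^{1/2}dy.$$

**Proof.** Replace $q_0$ by $q_1$ for one observation at a time. In a given step, let $\mathcal D$ denote the other $n-1$ observations, and let $\tilde u$ be a conditionally independent copy of $u$ given $\mathcal D$. Take $X$ standard normal and independent of $(u,\tilde u,\mathcal D)$. The $L_1$-distance covered in this step is

$$\int E\big|E(\Delta(u^\top X,y)\mid\mathcal D,X)\big|\,dy\le\int\big(E[\Delta(u^\top X,y)\Delta(\tilde u^\top X,y)]\big)^{1/2}dy.$$

The last expectation equals $\sum_jE[(u^\top\tilde u)^j]\Delta_j(y)^2$. It therefore suffices to show $P(|u^\top\tilde u|>\rho)\le e^{-n}$.

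Consider the reference law under which $Y$ is $N(0,2)$ and independent of $X$. The density of $P_{q_0,u}$ with respect to it has second moment 2, so that of $P_{q_1,u}$ has second moment at most $9/2<e^2$. Draw $\mathcal D$ from the reference law, and generate $\tilde u$ from $\mathcal D$ by the same kernel as before. Then $u$ and $\tilde u$ are independent, and $1-(u^\top\tilde u)^2$ is Beta$((p-1)/2,1/2)$. This law is stochastically larger than Beta$((p-1)/2,1)$, so the event has probability at most $(1-\rho^2)^{(p-1)/2}\le e^{-4n}$. By the Cauchy–Schwarz inequality its original probability is at most $(e^{2n}e^{-4n})^{1/2}$. □

We need an oscillating perturbation. For an even integer $J\ge2$ put $\omega=3J^{1/2}$, and let $g$ be the real function with Fourier transform

$$\hat g(\xi)=(\xi/\omega)^J\exp(-(\xi^2-\omega^2)/18).$$

Then $\hat g(\pm\omega)=1$, and $\int z^jg(z)\,dz=0$ for $j<J$. With $C$ independent of $J$,

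$$\hat g(\xi)\le\exp(-(|\xi|-\omega)^2/18),\qquad |g(z)|\le Ce^{-2z^2}.\tag{2.1}$$

Indeed, on $(0,\infty)$ the function $\log\hat g$ is maximal at $\omega$ and has second derivative below $-1/9$. This gives the first bound. Next,

$$|\hat g(\xi+i\theta)|=\hat g((\xi^2+\theta^2)^{1/2})\,e^{\theta^2/9}.$$

Treating $|\xi|\le|\theta|$ and $|\xi|>|\theta|$ separately, we see that the integral over $\xi$ is at most $C(1+|\theta|)e^{\theta^2/9}$. Shifting the inversion integral to $\theta=-9z/2$ yields $|g(z)|\le C(1+|z|)e^{-9z^2/4}$, and hence the second bound.

**Theorem 1.** *Under Assumption A, $R^{\rm II}\ge c\min\{1,(\log(2p/n)/\log n)^{1/2}\}$.*

**Proof.** Let $q_1(z,y)=q_0(z,y)+t\,g(z)g(y)$. By (2.1) there is an absolute constant $t>0$ for which $|q_1-q_0|\le q_0/2$. Since $\int g=\int yg(y)\,dy=0$, the law of $Z$ and the relation $E(Y\mid Z)=Z$ are preserved. Also $\frac32E[e^{Z^2/8}]<2$. Thus $P_{q_0,u}$ and $P_{q_1,u}$ satisfy Assumption A.

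The two values of $E[\cos(\omega\varepsilon)]$ differ by $t$, so the error distributions are at Wasserstein distance at least $t/\omega$. We have $\Delta_j=0$ for $j<J$. Lemma 1 and (2.1) give

$$\|\bar P_{q_1}-\bar P_{q_0}\|_1\le Cn(\rho^J+e^{-n})^{1/2}.$$

Take the smallest even $J\ge2$ with $\rho^J\le n^{-3}$. The right-hand side then tends to zero, and the two-point argument gives $R^{\rm II}\ge cJ^{-1/2}$. Finally, $\rho^2\le\min\{1-e^{-16},16n/p\}$ implies $J\le2+C\log n/\log(2p/n)$. □

Changing one observation at a time loses a power of $n$, which is too much for the moments. For them we bound the information directly, at laws of the following kind.

**Assumption B.** The density $q$ of $(Z,Y)$ is positive and infinitely differentiable, and $\partial_z\log q$ and $\partial_z^2\log q$ are polynomially bounded. The variable $Z$ is standard normal, $E(Y\mid Z)=\tau Z$ with $0<\tau\le1$, and

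$$\operatorname{ess\,sup}E(\exp((Y-\tau Z)^2/8)\mid Z)<2.$$

The density $q_0$ is an example. Write $q_Y$ for the density of $Y$; it is bounded away from zero on compact sets. Put

$$\ell=z+\partial_z\log q,\qquad \zeta(Y)=E(Z\mid Y),\qquad Df=\frac{\partial_z(qf)}q=\partial_zf+(\ell-z)f.$$

Call a smooth function $f(z,y)$ *tame* if $f$ and $\partial_zf$ are polynomially bounded. Then $E(Df\mid Y)=0$. Taking $f=1$ gives $E(\ell\mid Y)=\zeta(Y)$. In (1.3) we have $\eta=\tau^2\|\zeta\|_2^2$, and this is positive because $E[Y\zeta(Y)]=\tau$.

A function of several observations is *centered* in one of them if integrating out that observation gives zero. If $F$ has $s$ arguments and is centered in each, its U-statistic has second moment

$$\frac{(n-s)!}{n!}\sum_\pi E[F\cdot(F\circ\pi)]\le\binom ns^{-1}\|F\|_2^2,\tag{2.2}$$

where $\pi$ runs through the permutations of the arguments.

Call a bounded statistic *invariant* if it is unchanged by permutations of the observations and by a common orthogonal transformation of the covariates. Let $T$ be invariant with $E[T^2]\le1$. In $E[TF]$ we may replace each Hoeffding component of $F$ by its U-statistic. Hence, if $F$ has a fixed number of arguments and is centered in $s$ of them,

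$$|E[TF]|\le Cn^{-s/2}\|F\|_2.\tag{2.3}$$

Under $P_{q,u}$, write the observations as $(z_i,y_i,w_i)$, $i=0,\dots,n-1$. Here $w_i$ is the standard normal component orthogonal to $u$, of dimension $d=p-1$. Define

$$\Pi(f_0,\dots,f_s)=f_0(z_0,y_0)\prod_{l=1}^sf_l(z_l,y_l)\frac{w_0^\top w_l}{d^{1/2}},\qquad A(f_0,\dots,f_s)=n^{(s+1)/2}E[T\,\Pi(f_0,\dots,f_s)].$$

If $E[f_0]=0$, then $\Pi$ is centered in all its arguments, and

$$|A(f_0,\dots,f_s)|\le C\prod_{l=0}^s\|f_l\|_2.\tag{2.4}$$

**Lemma 2.** *Let $q$ satisfy Assumption B, let $f_0,\dots,f_s$ be tame, and let $T$ be invariant with $E[T^2]\le1$.*

*(a) If $E[f_0]=0$, then*

$$A(Df_0,f_1,\dots,f_s)=-\frac{n-s-1}{(nd)^{1/2}}\,A(f_0,\dots,f_s,\ell)+O(p^{-1/2}).$$

*(b) Let $s\ge1$ and $0\le j\le s$, and assume $E[f_0]=0$ if $j\ne0$. Then*

$$A(f_0,\dots,Df_j,\dots,f_s)=O((n/p)^{1/2}).$$

*The constants depend only on $s$ and the polynomial bounds.*

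**Proof.** Let $\ell_i=\ell(z_i,y_i)$. For an $\mathbf R^d$-valued function $F$ of the observations set

$$\Lambda_iF=w_i^\top(\partial_{z_i}+\ell_i)F-z_i\operatorname{div}_{w_i}F.$$

Rotation in the plane of $z$ and the $\nu$-th coordinate of $w$ has generator $w_\nu\partial_z-z\partial_{w_\nu}$. This generator multiplies the density of one observation by $w_\nu\ell$. Applied to all observations, the rotation preserves $T$ and Lebesgue measure. So it preserves the integral of $T$ against the product of $F_\nu$ and the joint density. Differentiating in the angle and summing over $\nu$ gives

$$\sum_{i=0}^{n-1}E[T\Lambda_iF]=0.\tag{2.5}$$

This is valid whenever the product and its rotational derivative are integrable, as they are below. Rotating observation $i$ alone shows that $\Lambda_iF$ is centered in observation $i$. It is also centered in every other observation in which $F$ is centered.

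Take $F=w_j\Pi/d$ with $\Pi=\Pi(f_0,\dots,f_s)$. If $h$ is the degree of $\Pi$ in $w_j$, then

$$\Lambda_jF=\Pi(f_0,\dots,Df_j,\dots,f_s)+\Big(\frac{\|w_j\|^2}d-1\Big)(\partial_{z_j}+\ell_j)\Pi-\frac hd\,z_j\Pi.$$

The last two terms have $L_2$-norm $O(p^{-1/2})$. For $i\le s$ and $i\ne j$,

$$\Lambda_iF=\frac{w_i^\top w_j}d(\partial_{z_i}+\ell_i)\Pi-\frac{z_i}d\,w_j^\top\nabla_{w_i}\Pi.$$

This also has norm $O(p^{-1/2})$. Indeed, $w_j^\top\nabla_{w_i}$ replaces a factor $w_i^\top w_l/d^{1/2}$ by $w_j^\top w_l/d^{1/2}$, whose norms are $O(p^{1/2})$ even for $l=j$. The terms with $i>s$ contribute equally to (2.5). Thus

$$E[T\,\Pi(f_0,\dots,Df_j,\dots,f_s)]=-\frac{n-s-1}{d^{1/2}}E[T\,\Pi^+]+E[T\,\Xi],\tag{2.6}$$

where $\Pi^+=\Pi\,\ell_{s+1}w_j^\top w_{s+1}/d^{1/2}$ and $\|\Xi\|_2=O(p^{-1/2})$. The kernel on the left is centered in all its arguments. Hence $\Xi$ is centered in every observation in which $F$ is.

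In case (a), $F$ is centered in all $s+1$ observations and $\Pi^+=\Pi(f_0,\dots,f_s,\ell)$. The assertion follows from (2.6) and (2.3).

In case (b), $F$ and $\Pi^+$ are centered in all their arguments except possibly $j$. Hence $|E[T\Xi]|\le Cn^{-s/2}p^{-1/2}$. The vector $w_j$ occurs in at least two inner products of $\Pi^+$. Integrating it out gives zero, or pairs its partners into factors $w_l^\top w_{l'}/d$. The integral of $\Pi^+$ over observation $j$ therefore has norm $O(p^{-1/2})$. Applying (2.3) to this integral and to the rest of $\Pi^+$ gives

$$|E[T\,\Pi^+]|\le Cn^{-(s+1)/2}p^{-1/2}+Cn^{-(s+2)/2}\le Cn^{-(s+2)/2}.$$

Now multiply (2.6) by $n^{(s+1)/2}$. □

Part (a) shows that each derivative in $z$ costs a factor $(n/p)^{1/2}$. Part (b) shows that for $p/n\to\infty$ the form $A$ depends, to first order, only on the conditional expectations of its arguments given $Y$.

For fixed $q$ and $k$, let $\mathcal N_n(c)$ be the set of all laws $P$ satisfying Assumption A such that $|dP/dP_{q,u}-1|\le c\delta_n$ for some unit vector $u$. These laws need not be single-index laws.

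**Theorem 2.** *Let Assumption A hold.*

*(i) For $k\ge3$ we have $R_k^{\rm II}\ge c\min\{1,\delta_n\}$.*

*(ii) Let $q$ satisfy Assumption B, and let $k\ge4$, $p/n\to\infty$ and $\delta_n\to0$. Then*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\;\inf_T\sup_{P\in\mathcal N_n(c)}\delta_n^{-2}E_P[(T-\mu_k)^2]\ge\sigma_k^2.$$

**Proof.** Put $m=k-2$. For (i) take $q=q_0$. Choose $\chi,b\in C_c^\infty(\mathbf R)$ with $\int\chi=1$, $\int b=\int yb=0$ and $\int y^2b\ne0$. Let

$$q_t(z,y)=q(z,y)+t(-1)^m\chi^{(m)}(z)b(y).$$

For small $|t|$ these densities satisfy Assumption B with the same $\tau$ and with uniform bounds, and $|q_t/q-1|\le C_b|t|$. Integration by parts shows that $\mu_k$ is affine in $t$, with slope

$$\dot\mu=(-\tau)^m\frac{k!}2\int y^2b(y)\,dy.$$

Suppose an estimator $T$ has root mean squared error at most $R$ under all $P_{q_t,u}$ with $|t|\le t_n$. Truncating $T$, and averaging it over permutations and orthogonal transformations, does not increase $R$. So we may take $T$ invariant. Let $B_n$ be the supremum of $|\partial_tE_t[S]|$ over $|t|\le t_n$ and invariant $S$ with $E_t[S^2]\le1$. Then $|E_t[T]-\mu_k|\le R$ and $|\partial_tE_t[T]|\le B_nR$. Comparing $t=t_n$ with $t=-t_n$, in the manner of Hodges and Lehmann (1951), we obtain

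$$R\ge\frac{|\dot\mu|}{B_n+1/t_n}.\tag{2.7}$$

To bound $B_n$, form $D_t$, $\ell_t$ and $A$ from $q_t$ and $S$, and let $\psi_t=\chi b/q_t$. The functions $D_t^i\psi_t=\chi^{(i)}b/q_t$ are tame and have mean zero. The score of one observation is $(-D_t)^m\psi_t$, so $\partial_tE_t[S]=n^{1/2}A((-D_t)^m\psi_t)$. Apply Lemma 2(a) $m$ times and use $(n-1)/(nd)^{1/2}\le(n/p)^{1/2}$. This gives

$$|\partial_tE_t[S]|\le\delta_n^{-1}|A(\psi_t,\ell_t,\dots,\ell_t)|+C(n/p)^{1/2},\tag{2.8}$$

with $m$ copies of $\ell_t$. By (2.4), $B_n\le C(\delta_n^{-1}+1)$. Assertion (i) follows from (2.7) with a small constant $t_n$.

For (ii) take $t_n=c\delta_n/C_b$, which tends to zero. The functions $D\kappa$, $\kappa\in C_c^\infty(\mathbf R^2)$, are dense in $\{f\in L_2(q):E(f\mid Y)=0\}$. Indeed, a function orthogonal to all of them has weak $z$-derivative zero, and so depends only on $y$. Put $\bar\psi=E(\psi_0\mid Y)=b/q_Y$. Given $\epsilon>0$, we can thus find $\kappa_0,\kappa_1,\tilde\zeta\in C_c^\infty(\mathbf R^2)$ such that

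$$\psi_t-\bar\psi-D_t\kappa_0,\qquad \ell_t-\tilde\zeta-D_t\kappa_1,\qquad \zeta-\tilde\zeta$$

have $L_2(q_t)$-norm below $\epsilon$. This holds first for $t=0$, and then by continuity for small $|t|$. The first of these functions has mean zero under $q_t$, because $q_Y$ does not depend on $t$.

Use multilinearity, (2.4) and Lemma 2(b) to replace each $\ell_t$ by $\tilde\zeta$, then $\psi_t$ by $\bar\psi$, and finally each $\tilde\zeta$ by $\zeta$. Uniformly in $S$ and $|t|\le t_n$,

$$A(\psi_t,\ell_t,\dots,\ell_t)=A(\bar\psi,\zeta,\dots,\zeta)+O(\epsilon)+o(1).$$

Let $\Pi=\Pi(\bar\psi,\zeta,\dots,\zeta)$. By (2.2) and the Cauchy–Schwarz inequality,

$$A(\bar\psi,\zeta,\dots,\zeta)^2\le(1+o(1))\sum_\pi E[\Pi\cdot(\Pi\circ\pi)].$$

Each of the $m!$ permutations fixing 0 contributes $\|\bar\psi\|_2^2\|\zeta\|_2^{2m}+o(1)$. Each other permutation contributes a constant times $d^{-m}E[(w_0^\top w_1)^{m+1}]$, which tends to zero because $m\ge2$. Hence (2.8) gives

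$$\limsup\delta_nB_n\le(m!)^{1/2}\|\bar\psi\|_2\|\zeta\|_2^m.$$

By (2.7), the limit in (ii) is at least

$$\binom k2^2m!\,\Big(\frac{\tau^4}\eta\Big)^m\,\frac{(E[Y^2\bar\psi(Y)])^2}{\|\bar\psi\|_2^2}.$$

The functions $b/q_Y$ with $b\in C_c^\infty(\mathbf R)$ are dense in $L_2(q_Y)$. Those with $\int b=\int yb=0$ are therefore dense in the orthogonal complement of $1$ and $y$. The supremum of the last ratio is the squared norm of the projection of $y^2$ onto this complement, which is $v$. □

## 3. Lower bounds for type I models

Under independence, the perturbations of Section 2 are no longer available. The law of $Y$ is $G*N(0,\tau^2)$. What remains difficult is to remove the normal factor and to estimate its variance.

**Theorem 3.** *Under Assumption A,*

$$R^{\rm I}\ge c\min\{1,(\log n)^{-1/2}+p^{1/4}n^{-1/2}\},$$

*and $R_k^{\rm I}\ge c\min\{1,p^{1/2}/n\}$ for even $k\ge2$.*

**Proof.** Compare the error densities $\varphi$ and $\varphi+tg$, with $g$ as in (2.1) and $t$ a small absolute constant. Their Wasserstein distance is at least $t/\omega$. Lemma 1 applies with $\Delta(z,y)=t\,g(y-z)$. Let $F(y)=\sum_j(\rho^j+e^{-n})\Delta_j(y)^2$. By (2.1), $F(y)\le Ce^{-y^2/4}$.

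The Fourier transform of $\Delta_j$ is $t\hat g(\xi)(i\xi)^je^{-\xi^2/2}/(j!)^{1/2}$. Since $\rho$ is bounded away from one, Plancherel's identity and (2.1) yield

$$\int F\le C\int\hat g(\xi)^2\big(e^{-(1-\rho)\xi^2}+e^{-n}\big)\,d\xi\le C(e^{-cJ}+e^{-n}).$$

By Hölder's inequality, $\int F^{1/2}\le(\int F)^{1/4}(\int F^{1/3})^{3/4}$. For $J$ of order $C\log n$ with $C$ large, the bound of Lemma 1 tends to zero. Hence $R^{\rm I}\ge c(\log n)^{-1/2}$.

Next let $\gamma=c_0\min\{1,p^{1/2}/n\}$ with small $c_0$. Draw $\vartheta$ from $N(0,\tau^2I/p)$, and let the errors be normal. Compare the choice $\tau^2=1/2$ and error variance $\sigma^2$ with the choice $\tau^2=1/2-\gamma$ and error variance $\sigma^2+\gamma$. In both cases $\|\vartheta\|\le1$ with probability tending to one.

Let $\Gamma$ be the matrix with entries $X_i^\top X_j/p$. Given the covariates, the responses are centered normal, with covariance matrix $V=\Gamma/2+\sigma^2I$ or $V+\gamma(I-\Gamma)$. By Pinsker's inequality, the conditional total variation distance is at most

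$$C\gamma\|V^{-1}\|\,\|I-\Gamma\|_F,\qquad\text{where }E\|I-\Gamma\|_F^2=n(n+1)/p.$$

For $\sigma^2=1$ this is small in expectation, while the even moments differ by at least $c\gamma$. This proves the bound on $R_k^{\rm I}$.

If $p\ge n^{3/2}$, the smallest eigenvalue of $\Gamma$ exceeds $1/2$ with probability tending to one (Davidson and Szarek, 2001, Theorem II.13). We may then take $\sigma^2=\gamma$. The two error laws are at distance $c\gamma^{1/2}$, so $R^{\rm I}\ge c\gamma^{1/2}$. For $p<n^{3/2}$ this term is dominated by $(\log n)^{-1/2}$. □

## 4. Constructions of estimators for the moments

Recall that $r=\vartheta^\top X$, and note that $\vartheta=E[YX]$. For functions $f$ and $a$ of the response define

$$U_j(f,a)=\frac{(n-j-1)!}{n!}\sum f(Y_{i_0})\prod_{l=1}^ja(Y_{i_l})\,X_{i_0}^\top X_{i_l},$$

with summation over distinct $i_0,\dots,i_j$. Its expectation is $E[f(Y)(\beta_a^\top X)^j]$, where $\beta_a=E[a(Y)X]$. With $\iota(y)=y$, the statistic $U_j(f,\iota)$ is thus unbiased for $E[f(Y)r^j]$.

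**Lemma 3.** *Let Assumption A hold, let $a$ be real, and let $0\le j<n$. With an absolute constant $C$,*

$$\operatorname{Var}U_j(f,a)\le C^{j+1}j^j\,\|f\|_4^2\|a\|_4^{2j}\,\frac{p^j}{n^{j+1}}.\tag{4.1}$$

*If $f$ is real, $j\ge2$ and $p\le n^2$, then*

$$\operatorname{Var}U_j(f,a)\le\frac{p^j}{n^{j+1}}\Big(j!\,\|f\|_2^2\|a\|_2^{2j}+C_j\|f\|_4^2\|a\|_4^{2j}(n/p)^{1/2}\Big).\tag{4.2}$$

**Proof.** We may assume $\|f\|_4=\|a\|_4=1$. Then $\|\beta_a\|\le1$, and $M=E[a(Y)^2XX^\top]$ has norm at most 2. Let $h$ be the kernel of $U_j$. For nonempty $S\subset\{0,\dots,j\}$, the norm of the Hoeffding component $h_S$ is at most that of the conditional expectation of $h$ given the observations in $S$. Let $s=|S\setminus\{0\}|$ and $F=f(Y)(\beta_a^\top X)^{j-s}$.

If $0\in S$, then $\|h_S\|_2^2\le E[|F|^2(X^\top MX)^s]$. If $0\notin S$, then

$$\|h_S\|_2^2\le2^s\|E[FX^{\otimes s}]\|^2\le2^sE[|F|^2\|X\|^{2(s-1)}],$$

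by Bessel's inequality in the last tensor index. In both cases Hölder's inequality and $j\le p$ give

$$\|h_S\|_2^2\le2^sE[|F|^2\|X\|^{2(|S|-1)}]\le C^jj^{j-s}p^{|S|-1}.$$

By (2.2) and $\binom n{|S|}\ge(n/(j+1))^{|S|}$, the U-statistic of $h_S$ has variance at most $C^{j+1}j^jn^{-1}(p/n)^{|S|-1}$. Adding the standard deviations proves (4.1).

For (4.2), the proper subsets $S$ are absorbed in the remainder. The Hoeffding projection for the full set commutes with symmetrization, so that set contributes at most $\frac{(n-j-1)!}{n!}\sum_\pi E[h\cdot(h\circ\pi)]$. We have $\operatorname{tr}M=p\|a\|_2^2+O(p^{1/2})$, and $X^\top MX-\operatorname{tr}M$ is $O(p^{1/2})$ in every $L_s$. Hence each of the $j!$ permutations fixing 0 gives

$$E[f(Y)^2(X^\top MX)^j]=p^j\big(\|f\|_2^2\|a\|_2^{2j}+O(p^{-1/2})\big).$$

Each other permutation gives

$$E[(fa)(Y_1)(fa)(Y_2)(X_1^\top X_2)^2(X_1^\top MX_2)^{j-1}]=O(p^{(j+1)/2}).$$

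Since $j\ge2$ and $1/n\le(n/p)^{1/2}$, this proves (4.2). □

Let $\hat\tau^2$ be $U_1(\iota,\iota)$ truncated to $[0,1]$. By (4.1),

$$E[(\hat\tau^2-\tau^2)^2]\le Cp/n^2.\tag{4.3}$$

The normal moments $\nu_j(\tau^2)=E[r^j]$ are polynomials in $\tau^2$. Conditional centering gives $E[Yr^j]=\nu_{j+1}(\tau^2)$. Expanding $(Y-r)^k$, we therefore obtain

$$\mu_k=\sum_{j=0}^{k-2}(-1)^j\binom kjE[Y^{k-j}r^j]-(k-1)\nu_k(\tau^2).\tag{4.4}$$

All estimators of $\mu_k$ below are truncated to the bounded range of $\mu_k$ under Assumption A.

**Theorem 4.** *Under Assumption A, $R_k^{\rm II}\le C\min\{1,\delta_n\}$ for $k\ge3$, and $R_k^{\rm I}\le C\min\{1,p^{1/2}/n\}$ for $k\ge2$.*

**Proof.** For type II, insert $U_j(\iota^{k-j},\iota)$ and $\hat\tau^2$ into (4.4), and use (4.1) and (4.3). For type I, the identity $E[e^{t\varepsilon}]=e^{-\tau^2t^2/2}E[e^{tY}]$ expresses $\mu_k$ as a linear combination of moments of $Y$, with coefficients that are polynomials in $\tau^2$. Insert the sample moments and $\hat\tau^2$. □

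We now improve the type II estimator. Let $m=k-2\ge2$. When $p/n\to\infty$, only the term $E[Y^2r^m]$ of (4.4) matters to first order. For any $\alpha_0,\alpha_1$ and $f(y)=y^2-\alpha_0-\alpha_1y$,

$$E[Y^2r^m]=E[f(Y)r^m]+\alpha_0\nu_m(\tau^2)+\alpha_1\nu_{m+1}(\tau^2).\tag{4.5}$$

By (4.2) we should minimize $\|f\|_2^2$. The minimum is $v$, attained at $\alpha_0=E[Y^2]$ and $\alpha_1=E[Y^3]/E[Y^2]$. Moreover, under a single-index law every $\beta_a$ is a multiple of $\vartheta$. We may therefore replace $\iota$ by the better weight $a(Y)=E(r\mid Y)$ and rescale.

Both $f$ and $a$ are estimated. Let $L=\lfloor\log\min\{p/n,1/\delta_n\}\rfloor$, and set aside a pilot sample of size $\lceil n/L\rceil$. From its sample moments form $\hat\alpha_0$, $\hat\alpha_1$ and $\hat f$. Divide $[-L,L)$ into intervals $I$ of length $1/L$. Let $\hat a$ vanish outside $[-L,L)$, and on $I$ let it equal

$$\frac{U_1(1_I,\iota)}{U_0(1_I,\iota)+L^{-2}},$$

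computed from the pilot sample and truncated to $[-L,L]$.

From the remaining observations compute $\hat\tau^2$ and $\hat\lambda=\hat\tau^2/U_1(\hat a,\iota)$, with $\hat\lambda=0$ if the denominator vanishes. Let $\hat\mu_k^*$ be the estimator of Theorem 4 for these observations, with $U_m(\iota^2,\iota)$ replaced by

$$\hat\lambda^mU_m(\hat f,\hat a)+\hat\alpha_0\nu_m(\hat\tau^2)+\hat\alpha_1\nu_{m+1}(\hat\tau^2).$$

This estimator does not depend on $q$. Its guarantee is local, whereas that of Theorem 4 covers the whole model.

**Theorem 5.** *Under the conditions of Theorem 2(ii), for every $c$,*

$$\limsup_{n\to\infty}\sup_{P\in\mathcal N_n(c)}\delta_n^{-2}E_P[(\hat\mu_k^*-\mu_k)^2]\le\sigma_k^2.$$

**Proof.** All bounds are uniform in $P\in\mathcal N_n(c)$. We have $L\to\infty$, and for each $C$,

$$L^C\big(\delta_n+(n/p)^{1/2}\big)\to0,\qquad L^Cp/n^2\le L^C\delta_n^2\,n/p=o(\delta_n^2).$$

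Because the estimator is bounded, events of probability $O(L^Cp/n^2)$ can be ignored.

Let $u$ correspond to $P$. By Bessel's inequality, for any function $F$ of $(u^\top X,Y)$,

$$\|E_P[FX]-E_{P_{q,u}}[FX]\|\le c\delta_n\|F\|_{L_2(q)},\tag{4.6}$$

and $E_{P_{q,u}}[FX]$ is a multiple of $u$. In particular, the coefficient vector $\vartheta$ of $P$ is within $O(\delta_n)$ of $\tau u$. Here $\tau$, $\eta$, $v$, $a$, $\alpha_0$ and $\alpha_1$ refer to $q$.

Let $a_L$ be defined like $\hat a$, with the statistics replaced by their expectations under $P_{q,u}$. The conditional expectations of $a$ on the intervals converge to $a$ in $L_2(q_Y)$. On compact sets the intervals have probability at least of order $1/L$, which dominates $L^{-2}$. Hence $a_L\to a$ in $L_2(q_Y)$.

Each of the $O(L^2)$ pilot statistics has variance $O(L^2p/n^2)$ by (4.1). Its expectations under $P$ and $P_{q,u}$ differ by $O(\delta_n)$. By Chebyshev's inequality we may thus assume

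$$\sup|\hat a-a_L|+|\hat\alpha_0-\alpha_0|+|\hat\alpha_1-\alpha_1|\le1/L.$$

Condition on such a pilot sample. Then $\|\hat f\|_2^2\to v$, $\|\hat a\|_2^2\to\eta$, and

$$\lambda=\frac{\|\vartheta\|^2}{\vartheta^\top\beta_{\hat a}}\to\frac{\tau^2}\eta.$$

By (4.1) we may restrict attention to an event on which $|\hat\lambda-\lambda|\le1/L$, and on which $\hat\lambda$ has mean squared error $O(L^Cp/n^2)$. The terms of (4.4) with $j<m$, and those involving the $\nu_j$, have mean squared error $O(\delta_n^2n/p)$. In view of (4.5), the error before truncation is therefore $(-1)^m\binom k2$ times

$$\hat\lambda^m\big(U_m(\hat f,\hat a)-E[U_m(\hat f,\hat a)]\big)+\Big(E[\hat f(Y)(\tilde\vartheta^\top X)^m]-E[\hat f(Y)(\vartheta^\top X)^m]\Big),$$

up to a term of $L_2$-norm $o(\delta_n)$. Here $\tilde\vartheta=\lambda\beta_{\hat a}$. By (4.2) and $|\hat a|\le L$, the first summand has second moment at most $(1+o(1))\,m!\,v(\tau^4/\eta)^m\delta_n^2$.

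For the second summand, note that $\tilde\vartheta-\vartheta$ is orthogonal to $\vartheta$ by the choice of $\lambda$. By (4.6) and $\|\vartheta-\tau u\|=O(\delta_n)$, both $\beta_{\hat a}$ and $E[\hat f(Y)(\vartheta^\top X)^{m-1}X]$ lie within $O(\delta_n)$ of the line spanned by $\vartheta$. Thus $\|\tilde\vartheta-\vartheta\|=O(\delta_n)$, and the second summand equals

$$m(\tilde\vartheta-\vartheta)^\top E[\hat f(Y)(\vartheta^\top X)^{m-1}X]+O(\delta_n^2)=O(\delta_n^2).$$

This proves the assertion. □

## 5. Constructions of estimators for the distribution

Let $\mathcal G$ be the set of centered laws with $\int e^{z^2/8}dG\le2$. It is compact for $W$. Minimum distance estimators below are chosen from a countable dense subset, within $1/n$ of the infimum.

Put $|\phi|_\Omega=\int_{-\Omega}^\Omega|\phi(t)|\,dt$. If $G_1,G_2$ have bounded second moments and characteristic functions $\phi_1,\phi_2$, then

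$$W(G_1,G_2)\le C/\Omega+C|\phi_1-\phi_2|_\Omega^{1/3},\qquad\Omega\ge1.\tag{5.1}$$

To see this, convolve both laws with a probability density that has second moment $O(\Omega^{-2})$ and characteristic function supported by $[-\Omega,\Omega]$. Each law moves by at most $C/\Omega$. The resulting densities $g_1,g_2$ differ by at most $|\phi_1-\phi_2|_\Omega$ everywhere. For every $B>0$, their Wasserstein distance is at most

$$\int|z|\,|g_1(z)-g_2(z)|\,dz\le B^2|\phi_1-\phi_2|_\Omega+C/B.$$

Optimizing over $B$ gives (5.1).

**Theorem 6.** *Under Assumption A, the upper bounds in (1.1) hold.*

**Proof.** For type II, estimate $\phi(t)=E[e^{itY}e^{-itr}]$ by

$$\hat\phi(t)=\sum_{j<J}\frac{(-it)^j}{j!}U_j(e^{it\,\cdot},\iota),\qquad|t|\le\Omega=J^{1/2}/e^2.$$

The bias is at most $|t|^JE|r|^J/J!\le(e|t|/J^{1/2})^J\le e^{-J}$. By (4.1) and $|t|^jj^{j/2}\le J^j$, the standard deviation is at most $n^{-1/2}(C_1p/n)^{J/2}$, for an absolute constant $C_1\ge e^2$. Take

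$$J=\Big\lfloor\frac{\log n}{2\log(C_1p/n)}\Big\rfloor.$$

If $\Omega<1$, the asserted rate is of constant order, and any fixed element of $\mathcal G$ attains it. Otherwise the standard deviation is at most $n^{-1/4}\le e^{-J}$, and $E|\hat\phi-\phi|_\Omega\le4\Omega e^{-J}$. Choose $\hat G\in\mathcal G$ with characteristic function closest to $\hat\phi$ in $|\cdot|_\Omega$. By (5.1),

$$E[W(\hat G,G)]\le C/\Omega+C(\Omega e^{-J})^{1/3}\le CJ^{-1/2}.$$

For type I, take $\Omega=(\log n)^{1/2}/2$, and let $\hat\phi_Y$ be the empirical characteristic function of the responses. Choose $\tilde\tau^2\in[0,1]$ and $\tilde G\in\mathcal G$, with characteristic function $\tilde\phi$, to minimize

$$\frac n{p^{1/2}}|\tilde\tau^2-\hat\tau^2|+\frac{n^{1/2}}\Omega\big|\tilde\phi(t)e^{-\tilde\tau^2t^2/2}-\hat\phi_Y(t)\big|_\Omega.$$

At the true parameters this criterion has bounded expectation, by (4.3). Hence $\gamma=\tilde\tau^2-\tau^2$ satisfies $E|\gamma|\le Cp^{1/2}/n$. Likewise, the fitted and true characteristic functions of $Y$ are at expected distance at most $C\Omega n^{-1/2}$.

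Cancel their common normal factor. This multiplies the distance by at most $e^{\Omega^2/2}=n^{1/8}$, and leaves the characteristic functions of $\tilde G*N(0,\gamma^+)$ and $G*N(0,\gamma^-)$. Now (5.1) gives

$$E[W(\tilde G,G)]\le E|\gamma|^{1/2}+C/\Omega+C(\Omega n^{-3/8})^{1/3}.$$

Since $\mathcal G$ is bounded, the assertion follows. □

We finally drop normality and knowledge of the covariate law.

**Assumption C.** The conditions of Assumption A on $p$, $\vartheta$ and $\varepsilon$ hold. The law of $X$ is unknown. For a fixed $K\ge1$, the matrix $\Sigma=E[XX^\top]$ has eigenvalues in $[1/K,K]$, and $\|b^\top X\|_s\le Ks^{1/2}\|b\|$ for all $b\in\mathbf R^p$ and $s\ge2$.

**Theorem 7.** *Under Assumption C, the minimax Wasserstein risk for $G$ tends to zero if and only if $\log p/\log n\to1$.*

**Proof.** The model contains that of Assumption A, so Theorem 1 gives necessity.

For sufficiency we approximate $\Sigma^{-1}$ by a polynomial, as Kong and Valiant (2018) do for the variance. Fix $k$ and $s$, and split the sample into $ks+1$ parts of nearly equal size. Starting from $V_0=0$, let $V_{i+1}$ be $V_i$ plus the average of $X(Y-X^\top V_i)/K$ over a fresh part. Then $V_s$ has mean $\vartheta_s=\vartheta-(I-\Sigma/K)^s\vartheta$, and $\|\vartheta_s-\vartheta\|\le(1-K^{-2})^s$.

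Let $\gamma_i$ be the norm of the covariance matrix of $V_i$. Conditioning on $V_i$ gives

$$\gamma_{i+1}\le\gamma_i+C(1+E\|V_i\|^2)/n\le\gamma_i+C(1+p\gamma_i)/n.$$

Hence $\gamma_s\le C(p/n)^s/n$, with constants depending on $k$, $s$ and $K$.

Construct $k$ independent copies $V^{(1)},\dots,V^{(k)}$ of $V_s$, and average $\prod_l(Y-X^\top V^{(l)})$ over the last part. This statistic has mean $E[(Y-X^\top\vartheta_s)^k]$. By Hölder's inequality, its expected conditional variance given the copies is at most $C(1+p\gamma_s)^k/n$. Its conditional mean is affine in each copy, with a gradient of expected squared norm at most $C(1+p\gamma_s)^{k-1}$. By the Efron–Stein inequality, the conditional mean has variance at most $C\gamma_s(1+p\gamma_s)^{k-1}$.

If $p=n^{1+o(1)}$, both variance terms are at most $n^{-1+o(1)}$. Since $s$ is arbitrary, every moment of $G$ can be estimated uniformly consistently. The moments are continuous on the compact set $\mathcal G$ and separate its points. Therefore, for each $\epsilon>0$, two laws in $\mathcal G$ are within $\epsilon$ of each other once finitely many of their moments are close enough. Fitting these moments within $\mathcal G$ gives an estimator with limiting maximal risk at most $\epsilon$. □

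**Corollary.** *Let Assumption A hold. The error distribution can be estimated uniformly consistently in the type I model if and only if $p=o(n^2)$, and in the type II model if and only if $p=n^{1+o(1)}$. In the type II model, the moment $\mu_k$, $k\ge3$, can be estimated uniformly consistently if and only if $p=o(n^{(k-1)/(k-2)})$.*
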